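\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A Short Convergence Proof for DCA with Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phan and Le Thi introduced DCAe, an extrapolated algorithm for minimizing a
differentiable function plus a difference of convex functions. Their main
theorem states that its bounded sequences converge to critical points under the
Kurdyka--\L{}ojasiewicz (KL) condition. We give a short, self-contained proof.
The KL inequality is used only where the Bregman term of the auxiliary function
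vanishes, so this term is never differentiated. Near a limit point, each step
is then bounded by one term of a telescoping series. A truncated distance turns
this local bound into convergence, with no induction and no uniformization of
the KL property. The convergence rates follow from the same estimates.
\end{abstract}

\section{Introduction}

Let $\E$ be a finite dimensional Euclidean space. This paper concerns the
problem
\begin{equation}\label{model}
  \min_{x\in\E}\ F(x):=f(x)+g(x)-h(x)
\end{equation}
in the setting of Phan and Le Thi \cite{PL}.

\begin{assumption}\label{A1}
\leavevmode
\begin{itemize}
\item[(a)] $f,\phi:\E\to\R$ are continuously differentiable, $\phi$ is strongly
convex with modulus $\rho>0$, and there are $L>0$ and $l\ge0$ for which
$L\phi-f$ and $l\phi+f$ are convex.
\item[(b)] $g:\E\to\R\cup\{+\infty\}$ is convex, proper and lower
semicontinuous.
\item[(c)] $h:\E\to\R$ is convex.
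\item[(d)] $\inf F>-\infty$.
\end{itemize}
\end{assumption}

Here $f$ need not be convex and $\nabla f$ need not be globally Lipschitz, so
the model includes regularized phase retrieval and matrix completion. The main
result of \cite{PL}, its Theorem~3.2, says that every bounded sequence generated
by the algorithm DCAe converges to a critical point of \eqref{model}, provided
the gradients are locally Lipschitz and an auxiliary function $\Phi$ has the
Kurdyka--\L{}ojasiewicz (KL) property. Our purpose is to prove this more simply.

\subsection{Related works}

DCAe is a variant of the DC algorithm \cite{DCA}. It extends the method of Wen,
Chen and Pong \cite{WCP} to the Bregman setting of \cite{BSTV}. Similar Bregman
methods with extrapolation are studied in \cite{MOPS,TFT,ZBMJC}. We know of two
routes to convergence theorems of this kind.

The first, taken in \cite{PL}, works with the pairs $(x^k,x^{k-1})$ of
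consecutive iterates. One checks that $\Phi$ satisfies a decrease condition, a
relative error condition and a continuity condition along these pairs, and then
appeals to Attouch, Bolte and Svaiter \cite[Theorem~2.9]{ABS}. The relative
error condition requires subgradients of a Bregman distance in both arguments,
and \cite{PL} computes them with the Hessian of $\phi$. The abstract theorem
rests on a recursion between consecutive step lengths and on an induction that
keeps the iterates in the KL neighborhood. Bolte, Sabach and Teboulle \cite{BST}
avoid the induction by studying the set of all limit points and uniformizing the
KL inequality over it.

The second route uses the KL property of the objective itself, although the
objective values are not monotone. It was developed for Zhang--Hager type
methods by Qian, Tao, Pan and Qi \cite{QTPQ}, and by Kanzow and Lehmann
\cite{KaLe}. These works are the closest to ours. As they do, we measure steps
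by the square root of the decrease of a merit sequence, distinguish two cases
according to the objective value, and need only one limit point. They compare
the objective with the merit value $m$ iterations later, which leads to sums
over overlapping windows of $m$ steps. In \cite{QTPQ} these sums are controlled
by an induction.

We also use the following known ideas. Inequality \eqref{key} below is the
three-point inequality of Chen and Teboulle \cite{CT}. Bounding each step by a
telescoping term is \L{}ojasiewicz's argument, in the discrete form of Absil,
Mahony and Andrews \cite{AMA}. Case distinctions according to a fixed ratio
occur in the rate proofs of \cite{AB,FGP}, and the scalar recursion behind our
rates is standard. The transfer of a KL inequality from an objective to an
energy with a kinetic term, where a square root appears, is studied in
\cite{BBJ,LP}.

\subsection{Contribution}

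We prove the main theorem of \cite{PL} without using any result of that paper or
any abstract convergence theorem. There are three simplifications.
\begin{enumerate}
\item We apply the KL inequality at $(x^{k+1},x^{k+1})$ instead of
$(x^{k+1},x^k)$. At this point the optimality of $x^{k+1}$ supplies a
subgradient of $\Phi$ directly.
\item We compare the objective gap with half of the \emph{current} merit gap.
This gives the one-step bound \eqref{tele}, so there are no windows and no
recursion between step lengths.
\item We truncate the distance to one limit point at the radius of the KL
neighborhood. The required inequality is trivial outside the neighborhood, so
neither the induction nor the uniformization is needed.
\end{enumerate}
The proof in \cite{PL} uses a bound on $\nabla^2\phi$ and extrapolation
parameters in $[0,1)$. Neither is among the stated hypotheses of the theorem,
and we use neither. We also prove the sub-sequential convergence theorem of
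\cite{PL} and its rate theorem, whose proof is omitted there.

\subsection{Organization of the paper}

Section~\ref{pre} fixes the definitions. Section~\ref{main} recalls the
algorithm and contains all proofs, with the theorems numbered as in \cite{PL}.
Section~\ref{conclu} concludes.

\section{Preliminaries}\label{pre}

For a differentiable function $J$, put
$D_J(x,y):=J(x)-J(y)-\langle\nabla J(y),x-y\rangle$. This expression is linear
in $J$ and nonnegative for convex $J$. Strong convexity gives
$D_\phi(x,y)\ge\frac\rho2\|x-y\|^2$.

Let $J$ be proper and lower semicontinuous, and let $J(z)$ be finite. The
Fr\'echet subdifferential $\partial^FJ(z)$ consists of the vectors $w$ with
$J(u)\ge J(z)+\langle w,u-z\rangle+o(\|u-z\|)$ as $u\to z$. The limiting
subdifferential $\partial^LJ(z)$ consists of the limits of sequences
$w^j\in\partial^FJ(z^j)$ with $z^j\to z$ and $J(z^j)\to J(z)$. For convex $J$,
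both equal the convex subdifferential $\partial J(z)$. Fermat's rule is
immediate from these definitions: for real-valued differentiable $R$,
\begin{equation}\label{fermat}
  z\text{ minimizes }J+R
  \quad\Longrightarrow\quad
  -\nabla R(z)\in\partial^FJ(z)\subset\partial^LJ(z).
\end{equation}

The finite convex function $h$ is continuous, and $\partial h$ has nonempty
values, is locally bounded and has closed graph
\cite[Theorems 10.1, 23.4, 24.4 and 24.7]{Roc}. In particular, $F$ is lower
semicontinuous. We call $x^*$ a \emph{critical point} of \eqref{model} if
$[\nabla f(x^*)+\partial g(x^*)]\cap\partial h(x^*)\neq\emptyset$.

Following \cite{ABRS}, $J$ has the \emph{KL property} at
$z^*\in\dom\partial^LJ$ if there are $\eta>0$, a neighborhood $\mathcal V$ of
$z^*$, and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$, with
$\psi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
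\begin{equation}\label{KL}
  \psi'\bigl(J(z)-J(z^*)\bigr)\dist\bigl(0,\partial^LJ(z)\bigr)\ge1
  \quad\text{if } z\in\mathcal V \text{ and } 0<J(z)-J(z^*)<\eta .
\end{equation}

\section{Difference of Convex function Algorithm with Extrapolation}\label{main}

\subsection{Algorithm description}

Put $P:=L\phi-f$, so that $F=(L\phi+g)-(P+h)$. Both $P$ and $(L+l)\phi-P$ are
convex, and hence
\begin{equation}\label{DP}
  0\le D_P\le(L+l)D_\phi .
\end{equation}
Each iteration of DCAe replaces $P$ and $h$ by affine minorants and minimizes
the resulting strongly convex function.

\begin{algorithm}[H]
\caption{DCAe \cite{PL}}
\begin{algorithmic}
\STATE \textbf{Initialization:} $x^{-1}=x^0\in\E$ and $\delta\in(0,1)$.
\FOR{$k=0,1,\dots$}
\STATE 1. Set $y^k=x^k+\beta_k(x^k-x^{k-1})$, for any $\beta_k$ such that
\begin{equation}\label{beta}
  (L+l)D_\phi(x^k,y^k)\le\delta LD_\phi(x^{k-1},x^k).
\end{equation}
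\STATE 2. Take $\xi^k\in\partial h(x^k)$ and let $x^{k+1}$ be the minimizer of
\begin{equation}\label{sub}
  u\mapsto L\phi(u)+g(u)-\langle\nabla P(y^k)+\xi^k,u\rangle .
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The total error of the two minorants is
\[
  e_k(u):=D_P(u,y^k)+h(u)-h(x^k)-\langle\xi^k,u-x^k\rangle\ \ge\ 0 .
\]
The function \eqref{sub} differs from $F+e_k$ by a constant. Step~2 therefore
says that \emph{$x^{k+1}$ minimizes $F+e_k$}.

\subsection{Convergence Analysis}

\subsubsection{Sub-sequential convergence}

Throughout, we write
\[
  \gamma:=\tfrac{(1+\delta)L}{2},\qquad
  D_k:=D_\phi(x^{k-1},x^k),\qquad
  \Phi_k:=F(x^k)+\gamma D_k .
\]
The merit value $\Phi_k$ is finite for $k\ge1$.

\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, every sequence $\{x^k\}$ generated by DCAe has the
following properties.
\begin{itemize}
\item[a)] $F(x^{k+1})+LD_{k+1}\le F(x^k)+\delta LD_k$ for all $k\ge0$.
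\item[b)] $\sum_k\|x^k-x^{k-1}\|^2<\infty$. Moreover, $\Phi_k$ is nonincreasing
with a finite limit $F^*$, and $F(x^k)\to F^*$.
\item[c)] Every limit point $x^*$ of $\{x^k\}$ is critical and satisfies
$F(x^*)=F^*$.
\end{itemize}
\end{theorem}

\begin{proof}
a) The function $F+e_k-L\phi$ is convex, and by \eqref{fermat} it has the
subgradient $-L\nabla\phi(x^{k+1})$ at $x^{k+1}$. The subgradient inequality and
$e_k(x^{k+1})\ge0$ give
\begin{equation}\label{key}
  F(x^{k+1})+LD_\phi(u,x^{k+1})\le F(u)+e_k(u)\qquad\text{for all }u\in\E .
\end{equation}
Take $u=x^k$, and note that $e_k(x^k)=D_P(x^k,y^k)\le\delta LD_k$ by \eqref{DP}
and \eqref{beta}.

b) For $k\ge1$, part a) reads
\begin{equation}\label{desc}
  \Phi_k-\Phi_{k+1}\ge\tfrac{(1-\delta)L}{2}\,(D_k+D_{k+1}).
\end{equation}
Since $\Phi_k\ge\inf F$, the sequence $\Phi_k$ decreases to a finite limit and
$\sum_kD_k<\infty$. This proves b).

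c) Put $s_k:=\sqrt{\Phi_k-\Phi_{k+1}}$, so that $s_k\to0$. By \eqref{beta},
$D_\phi(x^k,y^k)\le D_k$. Strong convexity and \eqref{desc} then give
\begin{equation}\label{step}
  \|x^{k+1}-x^k\|+\|x^k-y^k\|\le as_k,
  \qquad a:=\sqrt{\tfrac{8}{(1-\delta)L\rho}} .
\end{equation}
Choose a subsequence along which $x^k\to x^*$ and
$\xi^k\to\xi^*\in\partial h(x^*)$. Along it $y^k\to x^*$, so $e_k$ converges
pointwise to
\[
  e_*(u):=D_P(u,x^*)+h(u)-h(x^*)-\langle\xi^*,u-x^*\rangle .
\]
Lower semicontinuity of $F$, part b) and \eqref{key} yield
\[
  F(x^*)\le F^*\le F(u)+e_*(u)\qquad\text{for all }u\in\E .
\]
As $e_*(x^*)=0$, we conclude that $F(x^*)=F^*$ and that
\emph{$x^*$ minimizes $F+e_*$}. Up to a constant, this function is
$L\phi+g-\langle\nabla P(x^*)+\xi^*,\cdot\rangle$. Hence \eqref{fermat} gives
$\xi^*-\nabla f(x^*)\in\partial g(x^*)$.
\end{proof}

\subsubsection{Global convergence}

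The auxiliary function of \cite{PL} is
\[
  \Phi(x,y):=F(x)+\gamma D_\phi(y,x),
\]
and the additional hypotheses made there are as follows.

\begin{assumption}\label{A2}
\leavevmode
\begin{itemize}
\item[(a)] $\Phi$ has the KL property at each point of $\dom\partial^L\Phi$.
\item[(b)] $\nabla f$ and $\nabla\phi$ are Lipschitz on bounded sets.
\item[(c)] $h$ is differentiable, and $\nabla h$ is Lipschitz on bounded sets.
\end{itemize}
\end{assumption}

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold. If a sequence $\{x^k\}$ generated by
DCAe is bounded, or merely has a limit point, then it converges to a critical
point of \eqref{model}.
\end{theorem}

\begin{proof}
Let $x^*$ be a limit point. It is critical by Theorem~\ref{T1}, and we keep the
notation of that proof. Put $E_k:=\Phi_k-F^*$, so that $E_k\downarrow0$ and
$s_k^2=E_k-E_{k+1}$. Since $\Phi_k-F(x^{k+1})=s_k^2+\gamma D_{k+1}$, inequality
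\eqref{desc} gives
\begin{equation}\label{gap}
  E_k-bs_k^2\le F(x^{k+1})-F^*\le E_k,\qquad b:=\tfrac{2}{1-\delta}.
\end{equation}

\emph{Step 1: subgradients on the diagonal.}
We have $\Phi(u,v)\ge F(u)$, with equality when $u=v$. Thus $(x^{k+1},x^{k+1})$
minimizes $\Phi(u,v)+e_k(u)$, and \eqref{fermat} gives
\begin{equation}\label{diag}
  \bigl(-\nabla e_k(x^{k+1}),\,0\bigr)\in\partial^L\Phi(x^{k+1},x^{k+1}).
\end{equation}
The same argument with $e_*$ shows that $(x^*,x^*)\in\dom\partial^L\Phi$. Let
$\eta,\mathcal V,\psi$ be as in \eqref{KL} at this point, where $\Phi$ takes the
value $F^*$. Choose $r>0$ such that $(x,x)\in\mathcal V$ whenever
$\|x-x^*\|\le r$. Choose $N\ge1$ such that $E_k<\eta$ and $as_k\le r$ for
$k\ge N$. Let $K>0$ be the sum of Lipschitz constants of $\nabla P$ and
$\nabla h$ on the closed ball of radius $2r$ about $x^*$. If $k\ge N$ and
$\|x^{k+1}-x^*\|\le r$, then by \eqref{step} this ball contains $x^k$ and $y^k$,
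and
\begin{equation}\label{grad}
  \|\nabla e_k(x^{k+1})\|
  =\|\nabla P(x^{k+1})-\nabla P(y^k)+\nabla h(x^{k+1})-\nabla h(x^k)\|
  \le aKs_k .
\end{equation}

\emph{Step 2: a one-step bound.}
Consider the continuous, increasing and concave function
\[
  \Psi(t):=2aK\,\psi(t/2)+2\sqrt{2bt},\qquad 0\le t<\eta .
\]
Let $k\ge N$, $\|x^{k+1}-x^*\|\le r$ and $E_k>0$. We claim that
\begin{equation}\label{slope}
  s_k\Psi'(E_k)=aKs_k\,\psi'(E_k/2)+\sqrt{2bs_k^2/E_k}\ \ge\ 1 .
\end{equation}
If $F(x^{k+1})-F^*<E_k/2$, then $bs_k^2>E_k/2$ by \eqref{gap}, so the second
term exceeds $1$. Otherwise $E_k/2\le F(x^{k+1})-F^*<\eta$, and \eqref{KL}
applies at $(x^{k+1},x^{k+1})$. Since $\psi'$ is nonincreasing, \eqref{diag} and
\eqref{grad} show that the first term is at least $1$. This proves the claim.
Multiplying \eqref{slope} by $s_k$ and using concavity, we get
\begin{equation}\label{tele}
  s_k\le\Psi'(E_k)(E_k-E_{k+1})\le\Psi(E_k)-\Psi(E_{k+1}).
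\end{equation}
The inequality between the outer terms also holds if $E_k=0$, when both vanish.

\emph{Step 3: summation.}
Put $d_k:=\min\{\|x^k-x^*\|,r\}$. Then, for \emph{every} $k\ge N$,
\[
  d_k-d_{k+1}\le a\bigl(\Psi(E_k)-\Psi(E_{k+1})\bigr).
\]
Indeed, if $\|x^{k+1}-x^*\|>r$, then $d_{k+1}=r\ge d_k$. If not, then
$d_k-d_{k+1}\le\|x^k-x^{k+1}\|\le as_k$ and \eqref{tele} applies. Summing gives
$d_k\le d_m+a\Psi(E_k)$ for all $m>k\ge N$. As $x^*$ is a limit point,
$\liminf_m d_m=0$. Therefore
\begin{equation}\label{final}
  \min\{\|x^k-x^*\|,r\}\le a\Psi(E_k)\qquad\text{for all }k\ge N .
\end{equation}
The right-hand side tends to $0$, so $x^k\to x^*$.
\end{proof}

\begin{remark}
Once $x^k\to x^*$ is known, the bounds of Step~2 apply to all large $k$, and so
$\sum_k\|x^{k+1}-x^k\|<\infty$. Also, Assumption~\ref{A2}(a) may be replaced by
the KL property of $F$ at $x^*$: use
$-\nabla e_k(x^{k+1})\in\partial^LF(x^{k+1})$ in place of \eqref{diag}.
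\end{remark}

The proof of the main theorem is now complete, and we turn to the rates. As in
\cite{AB}, linear convergence means that the error is $O(q^k)$ for some
$q\in(0,1)$.

\begin{theorem}\label{T3}
In the setting of Theorem~\ref{T2}, let $x^*=\lim_kx^k$. Suppose that $\Phi$
satisfies \eqref{KL} at $(x^*,x^*)$ with $\psi(t)=ct^{1-\theta}$, where $c>0$
and $\theta\in[0,1)$.
\begin{itemize}
\item[a)] If $\theta=0$, then $x^k=x^*$ and $F(x^k)=F^*$ for all large $k$.
\item[b)] If $0<\theta\le\frac12$, then $x^k\to x^*$ and $F(x^k)\to F^*$
linearly.
\item[c)] If $\frac12<\theta<1$, then
$\|x^k-x^*\|=O\bigl(k^{-\frac{1-\theta}{2\theta-1}}\bigr)$ and
$|F(x^k)-F^*|=O\bigl(k^{-\frac{1}{2\theta-1}}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
b), c) Put $\sigma:=\max\{\theta,\frac12\}$. There is $A>1$ such that
$\Psi(t)\le At^{1-\sigma}$ and $\Psi'(t)\le At^{-\sigma}$ for small $t>0$. For
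large $k$, inequalities \eqref{final}, \eqref{gap} and \eqref{slope} give,
respectively,
\[
  \|x^k-x^*\|\le aAE_k^{1-\sigma},\qquad
  |F(x^{k+1})-F^*|\le bE_k,\qquad
  E_k-E_{k+1}\ge A^{-2}E_k^{2\sigma}.
\]
It thus suffices to bound $E_k$, and we may assume that all $E_k$ are positive.
If $\theta\le\frac12$, then $E_{k+1}\le(1-A^{-2})E_k$, which proves b). If
$\theta>\frac12$, convexity of $t\mapsto t^{1-2\theta}$ gives
\[
  E_{k+1}^{1-2\theta}-E_k^{1-2\theta}
  \ge(2\theta-1)E_k^{-2\theta}(E_k-E_{k+1})\ge(2\theta-1)A^{-2}.
\]
Hence $E_k=O(k^{-1/(2\theta-1)})$, which proves c).

a) The statement is trivial if $\E=\{0\}$. We show that otherwise $\theta=0$
cannot occur. For this purpose only, we use the Lipschitz form of Fermat's rule
\cite[Theorems 9.13 and 10.1, Exercise 10.10]{RW}: if $J$ is proper and lower
semicontinuous, $R$ is $\lambda$-Lipschitz near $z$, and $z$ minimizes $J+R$,
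then $\dist(0,\partial^LJ(z))\le\lambda$.

Take $R(u,v):=e_*(u)-\gamma D_\phi(v,u)$. Then $(\Phi+R)(u,v)=F(u)+e_*(u)$ is
minimized at $(x^*,y)$ for every $y$. For $u,v$ within distance $2t$ of $x^*$,
the function $R$ has Lipschitz constant $O(t)$ as $t\downarrow0$. This follows
from Assumption~\ref{A2}(b),(c) and the identities
\begin{gather*}
  \nabla e_*(x^*)=0,\qquad \nabla_vD_\phi(v,u)=\nabla\phi(v)-\nabla\phi(u),\\
  D_\phi(v,u)-D_\phi(v,u')
  =D_\phi(u',u)+\langle\nabla\phi(u')-\nabla\phi(u),v-u'\rangle .
\end{gather*}
Consequently $\dist(0,\partial^L\Phi(x^*,y))\to0$ as $y\to x^*$. For $y\ne x^*$,
the gap $\Phi(x^*,y)-F^*=\gamma D_\phi(y,x^*)$ is positive, and it also tends to
$0$. So \eqref{KL} fails when $\psi'\equiv c$.
\end{proof}

\section{Conclusions}\label{conclu}

We proved the convergence theorems of \cite{PL} for DCAe under their stated
hypotheses. Descent and the properties of limit points all come from
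\eqref{key}. The KL property enters once, on the diagonal near a single limit
point, and gives \eqref{slope}. One telescoping sum then yields the error bound
\eqref{final}, which proves convergence of the whole sequence and, together with
\eqref{gap} and \eqref{slope}, gives the rates.

\end{document}
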